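# Checking Cardinality Reachability Properties on Round-Based Shared-Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems in which arbitrarily many identical finite-state processes advance through asynchronous rounds, each round having its own shared registers. Reachability in this model is known to be PSPACE-complete for presence constraints, which cannot count processes and cannot nest quantifiers over rounds. We extend this result to properties that count. They constrain the initial and final numbers of processes in each state, and they describe the final configuration by an LTL formula over the rounds whose atoms compare numbers of processes with constants. With the visibility range in unary, as before, the problem remains PSPACE-complete under two conditions: upper bounds are written in unary, and each non-zero upper bound in the formula is imposed on at most one round. Neither condition can be dropped. Without the first the problem is EXPSPACE-complete, and without the second it is undecidable. If processes read only the registers of their current round, these two cases become PSPACE-complete and Ackermann-complete, respectively.

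## 1 Introduction

**Parameterized verification.** A distributed algorithm is usually meant to work for any number of participants, and parameterized verification seeks to check all these instances at once. Many shared-memory algorithms, such as Aspnes' consensus algorithm [1], are also organized in rounds and use new registers in each round. Bertrand, Markey, Sankur and Waldburger modelled them as *round-based register protocols* and proved that safety is PSPACE-complete [5]. Waldburger [21] obtained the same complexity for the *presence reachability problem* (PRP). There, the target says which states are occupied and what the registers contain, using non-nested quantifiers over the rounds.

Presence constraints do not distinguish one process from many. They cannot say that there is a unique coordinator, that at most three processes run faulty code, or that exactly one process ends in a given state. The algorithm of [21] depends on this limitation: because processes can be duplicated freely, polynomially many abstract steps per round suffice.

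**Contributions.** We determine the complexity of the *cardinality reachability problem* (CRP) for round-based register protocols. An instance gives intervals for the initial and final numbers of processes in each state, and an LTL formula over the rounds of the final configuration, with atoms such as $\#q\ge c$ and $\#q\le c$. The instance is *bounded* if no atom $\#q\le c$ with $c\ge1$ occurs in a position where it may be required on many rounds, for example under "always". The visibility range $v$, which says how many rounds back a process can read, is written in unary as in [5, 21].

Our main result is that bounded CRP is PSPACE-complete when upper bounds are written in unary. Lower bounds may be in binary. This contains the theorem of [21]. It also covers nested temporal operators, systems with leaders, and systems whose number of processes is given in unary. A single round may now need exponentially many steps, so executions cannot be guessed round by round as in [21]. We show that they can be reordered into *blocks*, each confined to a narrow window of rounds, such that each round meets only polynomially many blocks.

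We then show that both conditions are needed, already for $v=1$ and one register per round. Adding to PRP a bound on the number of processes, written in binary, makes it EXPSPACE-complete. It is undecidable whether all processes can reach a given state on pairwise distinct rounds. For $v=0$, bounded CRP is PSPACE-complete even in binary, and unrestricted CRP is Ackermann-complete. As a by-product, PRP with arbitrarily nested quantifiers is NEXPTIME-complete.

**Related work.** The closest results are those of [5, 21]. We reuse their model, their copycat property, the PSPACE lower bound of [5] and part of the normal form of [21]. This line of work continues in Waldburger's thesis [22], which we could not consult. To our recollection it also treats round offsets written in binary. Offsets are always unary here, and our EXPSPACE bound comes from the number of processes.

Without rounds, safety with one leader is coNP-complete [9]. Cardinality and cube reachability are PSPACE-complete for reconfigurable broadcast networks and for shared-memory systems [8, 3, 2]. Tracking some processes exactly and the others by their support is a known technique in that setting [8, 7, 2]. Our blocks and timelines build on two classical ideas, commuting independent steps [14] and crossing sequences [12].

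Bertrand, Ghorpade and Rubin [4] prove undecidability for round-based *message-passing* algorithms, also by means of per-round upper bounds. Their simulation uses threshold guards that wait for all processes. Our model has no such guards, and a writer cannot learn whether the next round has read its message. Chains of processes that relay a word with losses appear in [11]. Detecting losses by comparing an initial and a final amount of a resource is a technique from lossy counter machines [15, 17].

Proofs omitted from the main text are given in the appendix.

## 2 Round-based Register Protocols

### 2.1 Definitions

We use the model of [21].

**Definition 1.** A *round-based register protocol* is a tuple $\mathcal P=\langle Q,Q_0,\dim,D,d_0,v,\Delta\rangle$. Here $Q$ is a finite set of states, $Q_0\subseteq Q$ is the set of initial states, $\dim$ is the number of registers per round, $D$ is a finite alphabet with initial symbol $d_0$, and $v$ is the visibility range. The set $\Delta$ consists of transitions $(q,a,q')$ whose action $a$ is one of:

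- $\mathsf{read}^{-i}_\alpha(d)$, with $0\le i\le v$, $1\le\alpha\le\dim$ and $d\in D$;
- $\mathsf{write}_\alpha(d)$, with $1\le\alpha\le\dim$ and $d\in D\setminus\{d_0\}$;
- $\mathsf{Inc}$.

The size of $\mathcal P$ is $|\mathcal P|=|Q|+|D|+|\Delta|+v+\dim$. The protocol is *uninitialized* if no transition reads $d_0$. We omit $\alpha$ when $\dim=1$.

A *location* is a pair $(q,k)\in Q\times\mathbb N$, where $k$ is the round. A *configuration* consists of a finite non-empty multiset $\mu$ of locations and a value in $D$ for each register $\mathsf{rg}_k[\alpha]$. It is *initial* if all processes are in $Q_0\times\{0\}$ and all registers hold $d_0$.

In a *step at round $k$*, one process on $(q,k)$ takes a transition $(q,a,q')$. It moves to $(q',k+1)$ if $a=\mathsf{Inc}$, and to $(q',k)$ otherwise. The action $\mathsf{read}_\alpha^{-i}(d)$ requires that $k\ge i$ and that $\mathsf{rg}_{k-i}[\alpha]$ hold $d$. The action $\mathsf{write}_\alpha(d)$ sets $\mathsf{rg}_k[\alpha]$ to $d$. An *execution* is a finite sequence of steps. We attribute each step to an individual process.

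**Lemma 2 (Copycat [5, 21]).** *Given an execution and one of its processes $p$, one can add a* clone *that starts and ends on the same locations as $p$, without changing the steps of the other processes or the final register values.*

*Proof.* The clone repeats each step of $p$ immediately after it. A repeated read is still enabled, and a repeated write changes no register. ∎

### 2.2 Cardinality Reachability Problem

*Cardinality constraints* are generated by

$$\varphi::=\#q\ge c\mid \#q\le c\mid \mathsf{rg}[\alpha]=d\mid \mathsf{rg}[\alpha]\ne d\mid \varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid @\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi .$$

They are evaluated at a round $k$ of a single configuration, so the temporal operators range over rounds and not over time.

- The term $\#q$ denotes $\mu(q,k)$, and $\mathsf{rg}[\alpha]$ denotes the value of $\mathsf{rg}_k[\alpha]$.
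- $\mathsf X\psi$ holds if $\psi$ holds at $k+1$, and $@\psi$ holds if $\psi$ holds at $0$.
- $\psi\,\mathsf U\,\chi$ holds if $\chi$ holds at some $j\ge k$ and $\psi$ holds on $[k,j-1]$.
- $\psi\,\mathsf R\,\chi$ holds if $\chi$ holds at all $j\ge k$, or if $\psi$ holds at some $j\ge k$ and $\chi$ holds on $[k,j]$.

We write $\mathsf F\psi$ for $\mathit{true}\,\mathsf U\,\psi$ and $\mathsf G\psi$ for $\mathit{false}\,\mathsf R\,\psi$. A configuration satisfies $\varphi$ if $\varphi$ holds at round $0$.

A *cube* assigns to each state $q$ an interval $[a_q,b_q]$ with $b_q\in\mathbb N\cup\{\infty\}$. A configuration satisfies the cube if $\sum_k\mu(q,k)\in[a_q,b_q]$ for every $q$.

> **Round-based CRP**
>
> **Input:** A protocol $\mathcal P$, cubes $I$ and $T$, and a cardinality constraint $\varphi$.
>
> **Question:** Is there an execution from an initial configuration satisfying $I$ to a configuration satisfying $T$ and $\varphi$?

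Such an execution is a *witness*. Cubes that we do not mention are trivial.

**Definition 3.** A *cap* is an occurrence of an atom $\#q\le c$ with $c\ge1$. An instance is *bounded* if no cap occurs within the left argument of a $\mathsf U$ or the right argument of an $\mathsf R$. Its *budget* $\ell$ is the sum of the constants of all caps and of all finite upper bounds in $I$ and $T$.

Lower bounds are always written in binary. When upper bounds are written in unary, $\ell$ is at most the size of the instance.

**Example 4.** Let the initial state have two transitions to a sink $s$, writing $a$ and $b$ respectively, and a path to $q_f$ that reads $a,b,a$. Then $\#q_f\ge1\wedge\#s\le3$ is reachable and $\#q_f\ge1\wedge\#s\le2$ is not.

The constraint $\mathsf G(\#q\le0\vee\mathsf F\,\#q'\ge100)\wedge\mathsf F(\#q\ge1\wedge\#q\le1)$ is bounded, whereas $\mathsf G(\#q\le1)$ is not. A system with one leader is obtained by giving the interval $[1,1]$ to the leader's initial state in $I$.

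**Remark 5.** The *presence constraints* of [21] are first-order formulas without nested quantifiers. Their atoms are "$(q,t)$ populated" and "$\mathsf{rg}_t[\alpha]$ contains $d$", where $t$ is $m$ or $k+m$ for a variable $k$ and a unary constant $m$. Push negations to the atoms, translate $\exists k$ and $\forall k$ by $\mathsf F$ and $\mathsf G$, and translate $k+m$ and $m$ by $\mathsf X^m$ and $@\mathsf X^m$. This embeds round-based PRP into bounded CRP with budget $0$.

**Proposition 6 ([5, Theorem 23]).** *Reachability of $\mathsf F(\#q_f\ge1)$ is PSPACE-hard for uninitialized protocols with $v=0$ and $\dim=1$.*

The rest of the paper proves the following theorem.

**Theorem 7.**

1. *Bounded CRP is decidable in space polynomial in the size of the instance and in its budget. It is PSPACE-complete when upper bounds are written in unary.*
2. *Bounded CRP is EXPSPACE-complete when upper bounds are written in binary.*
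3. *CRP is undecidable.*
4. *For protocols with $v=0$, and with either encoding, bounded CRP is PSPACE-complete and CRP is Ackermann-complete.*

*All hardness results hold for uninitialized protocols with $\dim=1$ and $v\le1$.*

### 2.3 Abstract Semantics

We divide the processes into *leaders*, which are counted, and the *crowd*, of which only the support is kept. An *abstract configuration* consists of a finite multiset $\lambda$ of leader locations, a finite set $S$ of crowd locations, and the register values. We require that $\lambda$ and $S$ are not both empty. Initial configurations are defined as before.

A *leader step* is an ordinary step on $\lambda$ and the registers. A *crowd step* from $x\in S$ to $y$ tests or updates the registers in the ordinary way. It replaces $S$ by $(S\setminus\{x\})\cup\{y\}$ if it is *deserting*, and by $S\cup\{y\}$ otherwise.

**Lemma 8.** *(a) For any choice of leaders, an execution projects step by step to an abstract execution.*

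*(b) For every abstract execution from $\sigma$ to $\sigma'$ and every $M\ge1$, there are an execution and a choice of leaders such that the first and last configurations project to $\sigma$ and $\sigma'$, and have at least $M$ processes on each of their crowd locations.*

The *count* of a location $x$ in an abstract configuration is $\omega$ if $x\in S$, and $\lambda(x)$ otherwise. Constraints and cubes are evaluated on counts, where $\omega$ absorbs sums, exceeds every integer, and lies in every interval $[a,\infty]$. This defines *abstract witnesses*.

**Proposition 9 (Soundness and completeness).** *A bounded instance with budget $\ell$ is positive if and only if it has an abstract witness with at most $\ell$ leaders.*

The leaders are the processes to which some upper bound applies. All other processes can be cloned at no cost.

The *slice* of an abstract configuration at round $k$ consists of its leaders, crowd states and register values at that round. A slice is *blank* if it has no process and all its registers hold $d_0$. A word $s_0\cdots s_K$ of slices *represents* the configuration with these slices at rounds $0,\dots,K$ and blank slices afterwards. We view a concrete configuration as an abstract one in which all processes are leaders.

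From now on, $M$ is one more than the largest integer in $I$, $T$ and $\varphi$. The usual tableau for LTL [20] gives the following.

**Lemma 10.** *There is a non-deterministic automaton, the* checker*, that accepts a word of slices if and only if the represented configuration satisfies $T$ and $\varphi$. Its transitions depend only on register values and on counts truncated at $M$. Its states can be stored, and its transitions tested, in polynomial space, even when all constants are in binary.*

## 3 A Polynomial-Space Algorithm for Bounded CRP

In this section executions are abstract and have at most $\ell$ leaders, and "polynomial" means polynomial in the size of the instance and in $\ell$.

The algorithm of [21] stores all the steps that concern a window of rounds. This is too expensive here: in Section 4.2, a budget of $O(m\log m)$ forces at least $2^m$ steps on one round. We will store only the effects of suitable groups of steps.

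### 3.1 Blocks

The *span* of a step at round $k$ is $[k-i,k]$ for an action $\mathsf{read}^{-i}$, $\{k\}$ for a write, and $[k,k+1]$ for an increment. Whether a step is enabled, and what it does, depend only on the slices in its span, and it changes no other slice. Hence consecutive steps with disjoint spans commute.

A step is *critical* if it is an increment by a leader or a crowd step that changes $S$. Otherwise it is *quiet*. This too depends only on the slices in its span.

**Lemma 11.** *Every execution can be replaced by one with the same endpoints in which at most $\ell+3|Q|$ critical steps take place at each round, and every quiet crowd step is a write.*

Put
$$W=(\ell+1)v+2,\qquad B=(2W-1)(\ell+3|Q|+1).$$
A *block* is a sequence of steps together with a *window*, which is an interval of at most $W$ rounds containing all their spans. The length of a block is not restricted.

**Lemma 12.** *Every execution whose spans lie in $[0,K]$ can be replaced by one with the same endpoints that is a concatenation of blocks with windows in $[0,K]$, such that each round lies in the windows of at most $B$ blocks.*

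*Proof.* Apply Lemma 11. For each $k\le K$, append a dummy step at round $k$, with span $\{k\}$ and no effect, and declare it critical.

We cut blocks off the front of the execution, one for each critical step. Write the remaining suffix as $u\,c\,z$, where $u$ is quiet and $c$ is a critical step at some round $k$. Call a pair $(j-1,j)$ *bridged* if it is contained in the span of a step of $u\,c$.

The only quiet steps whose span has more than one round are reads by leaders. No leader changes round during $u$, so the reads of one leader bridge at most $v$ pairs in total. The step $c$ bridges at most $v+1$ pairs. Thus at most $W-1$ pairs are bridged.

Let $J$ be the maximal interval containing $k$ in which all pairs of consecutive rounds are bridged. Then $J\subseteq[0,K]$ and $|J|\le W$. By maximality, the span of each step of $u\,c$ is either contained in $J$ or disjoint from $J$. Split $u$ accordingly into subsequences $u_{\rm in}$ and $u_{\rm out}$. By commutation we may replace the suffix by
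$$u_{\rm in}\;c\;u_{\rm out}\;z,$$
and quiet steps stay quiet. We cut off $u_{\rm in}\,c$ as a block with window $J$, and continue with $u_{\rm out}\,z$.

Throughout this procedure, all remaining quiet steps precede all remaining dummies. A quiet step at round $j$ is therefore cut off at the latest with the dummy of round $j$. So nothing is left after the last dummy.

Each window contains the round of its critical step. A window containing $j$ thus belongs to a critical step at one of at most $2W-1$ rounds. Each round has at most $\ell+3|Q|+1$ critical steps, which gives the bound $B$. Finally, erase the dummies. ∎

### 3.2 Timelines

For words $w,w'$ of slices of equal length, write $w\Rightarrow w'$ if some sequence of steps, all with spans inside the positions of $w$, transforms $w$ into $w'$. This does not depend on the round at which $w$ is placed. For words of length at most $W$ with at most $\ell$ leaders per slice, the relation is decidable in polynomial space: guess the steps one at a time, keeping only the current word, and apply Savitch's theorem.

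An *entry* is a tuple $(a,b,w,w')$ with $a\le0\le b$ and $b-a<W$, where $w\Rightarrow w'$ are such words, indexed by $[a,b]$. It describes a block as seen from one round of its window.

A *timeline from $s$ to $s'$* is a sequence of $r\le B$ entries $(a_i,b_i,w_i,w'_i)$ such that
$$s=w_1[0],\qquad w_i'[0]=w_{i+1}[0]\quad(1\le i<r),\qquad w'_r[0]=s'.$$
For $r=0$ we require $s=s'$. A timeline $\tau$ *matches* a timeline $\tau'$ if the subsequence of entries of $\tau$ with $b\ge1$, after all indices are decreased by one, equals the subsequence of entries of $\tau'$ with $a\le-1$.

**Proposition 13.** *Let $\sigma$ be an initial abstract configuration with at most $\ell$ leaders. The words that represent configurations reachable from $\sigma$ form the language of a non-deterministic finite automaton $\mathcal A_\sigma$. Its states can be stored, and its transitions tested, in space polynomial in $|\mathcal P|+\ell$.*

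*Proof.* Let $\sigma[k]$ be the slice of $\sigma$ at round $k$, which is blank for $k\ge1$. We claim that $s_0\cdots s_K$ represents a reachable configuration if and only if there are timelines $\tau_0,\dots,\tau_K$ such that:

- $\tau_k$ goes from $\sigma[k]$ to $s_k$;
- $\tau_k$ matches $\tau_{k+1}$ for $k<K$;
- all entries of $\tau_0$ have $a=0$, and all entries of $\tau_K$ have $b=0$.

The proposition follows, since $\mathcal A_\sigma$ can guess the timelines and remember only the last one.

Suppose the configuration is reachable. The highest occupied round never decreases along an execution, so all spans lie in $[0,K]$. Apply Lemma 12. Let $\tau_k$ list, in order, the blocks whose window contains $k$, recording for each the window relative to $k$ and its contents before and after the block. These timelines satisfy the three conditions.

Conversely, suppose the timelines are given. Matching pairs up entries of consecutive timelines, position by position in the two subsequences. Call a maximal chain of paired entries an *event*. All entries of an event describe the same absolute window $J\subseteq[0,K]$ and the same pair $w\Rightarrow w'$. The event occurs exactly once in $\tau_k$ for each $k\in J$, and in no other timeline.

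We construct a total order on events that agrees with every timeline. Assume that the events of $\tau_0,\dots,\tau_k$ are ordered. Since windows are intervals, the events of $\tau_{k+1}$ that are already ordered are exactly those it shares with $\tau_k$. By matching, they appear in the same order in both timelines. We can therefore insert the other events of $\tau_{k+1}$ so as to respect the order of $\tau_{k+1}$.

Now perform the events in this order, starting from $\sigma$. When an event $w\Rightarrow w'$ comes up, each round $k$ of its window holds the slice left by the previous event of $\tau_k$, or $\sigma[k]$ if there is none. By the definition of a timeline, the window therefore holds $w$, and we can execute steps that turn it into $w'$. At the end, round $k$ holds $s_k$ for all $k\le K$, and later rounds are untouched. ∎

### 3.3 The Algorithm

**Proposition 14.** *Bounded CRP is decidable in space polynomial in the size of the instance and in $\ell$.*

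*Proof.* Guess an initial abstract configuration $\sigma$ that satisfies $I$ and has at most $\ell$ leaders. Then guess a word of slices letter by letter, and run $\mathcal A_\sigma$ and the checker on it. Accept if both accept. This is correct by Propositions 9 and 13 and Lemma 10. It stores only the current slice and the states of the two automata, so Savitch's theorem concludes. ∎

With Proposition 6, this proves Theorem 7(1). It also gives the upper bound in Theorem 7(2), because $\ell$ is at most exponential in the size of the instance.

The case $\ell=0$ of Proposition 13 also lets us remove the ban on nested quantifiers from [21].

**Proposition 15.** *Round-based PRP is NEXPTIME-complete when the constraint is an arbitrary first-order sentence over the atoms of Remark 5.*

## 4 Complexity Results for Binary and Unbounded Constraints

### 4.1 Tilings and Workers

A *tile* has a colour on each of its four sides, and one colour $\square$ is called white. Fix a finite set of tiles with a distinguished *seed*. A *tiling* fills a non-empty rectangle with copies of these tiles so that adjacent sides agree, the border is white, and the top-left tile is the seed. Deciding whether a tiling of width $2^n$ and arbitrary height exists, for $n$ in unary, is EXPSPACE-complete [18, Theorem 5]. When the width is also arbitrary, the same encoding of Turing machines makes the problem undecidable [19].

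Let $\Sigma$ consist of the colours and a padding letter $\bot$. In Sections 4.1–4.3, protocols have $v=\dim=1$ and $D=\Sigma\cup\{\mathsf{sep},d_0\}$.

A *transducer* is a finite automaton with labels $?a$ and $!a$, for $a\in\Sigma$. We assume that its initial state has no incoming edge and that its unique final state has no outgoing edge. To *plug* it from $p$ to $p'$, identify these two states with $p$ and $p'$ and make the following replacements, using fresh intermediate states:
$$?a\ \mapsto\ \mathsf{read}^{-1}(a);\,\mathsf{read}^{-1}(\mathsf{sep}),\qquad\quad !a\ \mapsto\ \mathsf{write}(a);\,\mathsf{write}(\mathsf{sep}).$$
A process that traverses a plugged transducer at round $k$ is a *worker* at round $k$. The letters of $\Sigma$ that it reads and writes in the transducer form its *input* and its *output*.

**Lemma 16.** *The input of a worker at round $k\ge1$ is a subsequence of the sequence of letters of $\Sigma$ written at round $k-1$.*

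*Proof.* Between two letters the worker reads $\mathsf{sep}$. Successive letters therefore come from distinct writes, in chronological order. ∎

A *column* is a sequence of tiles $t_1,\dots,t_h$, with $h\ge1$, that match vertically and whose topmost and bottommost sides are white. The transducer $\mathsf{Col}$ accepts the sequences
$$?\mathrm{left}(t_1)\;!\mathrm{right}(t_1)\;\cdots\;?\mathrm{left}(t_h)\;!\mathrm{right}(t_h)\;(?\bot\;!\bot)^*$$
in which $t_1,\dots,t_h$ is a column. The transducer $\mathsf{First}$ is the same, except that $t_1$ must be the seed. Both have polynomial size and preserve length.

A chain of such workers checks a tiling, provided that no letter is lost. Both reductions use counting to exclude losses.

### 4.2 EXPSPACE-Hardness with Binary Upper Bounds

**Proposition 17.** *Given an uninitialized protocol with $v=\dim=1$, a presence constraint $\psi$ and a number $N$ in binary, it is EXPSPACE-hard to decide whether an execution with at most $N$ processes reaches $\psi$.*

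*Proof.* We reduce from tiling with width $m=2^n$. Let $\beta=|\Sigma|$. In a tiling of minimal height $h$, rows $2,\dots,h$ have pairwise distinct top sides, since otherwise some rows could be cut out. Hence $h\le(\beta-1)^m+1\le\beta^m$.

We use three more transducers.

- $\mathsf{Start}$ reads nothing and writes $\square$.
- $\mathsf{Grow}$ writes $\beta$ letters for each letter it reads. Its output may be any word of $\square^+\bot^*$ of that length.
- $\mathsf{Shrink}$ reads a word of $\square^+\bot^*$ whose length is a multiple of $\beta$, and writes one $\square$ for every $\beta$ letters.

The protocol has one initial state $q_0$, with an $\mathsf{Inc}$ loop. Each of the five transducers $\mathcal R$ is plugged from $q_0$ to its own sink $f_{\mathcal R}$. There are also $\mathsf{Inc}$ transitions from $q_0$ to sinks $b_{i,0}$ and $b_{i,1}$, for $0\le i\le n+1$. A round *carries* the number $j$ if, for each $i$, exactly one of $b_{i,0},b_{i,1}$ is populated on that round, and these bits spell $j$.

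The constraint $\psi$ says that $(f_{\mathsf{Start}},0)$ is populated and that round $1$ carries $0$. It also says, for all $k$, that if round $k$ carries a number $j$, then:

- round $k+1$ carries $j+1$, provided that $j<3m-1$;
- $(f_{\mathcal R},k)$ is populated, where $\mathcal R$ is $\mathsf{Grow}$ if $j<m$, $\mathsf{First}$ if $j=m$, $\mathsf{Col}$ if $m<j<2m$, and $\mathsf{Shrink}$ if $j\ge2m$.

Written bitwise, this is a presence constraint of polynomial size. Let $N=1+3m(n+3)$.

Consider a witness. The constraint forces $N$ distinct locations to be populated, which accounts for all processes. So each round $k\in[0,3m]$ has exactly one worker, of the prescribed kind, and no other process writes. Let $u_k$ and $w_k$ be its input and output. By Lemma 16, $u_k$ is a subsequence of $w_{k-1}$ for $k\ge1$. Thus
$$|w_k|=\rho_k|u_k|\le\rho_k|w_{k-1}|,$$
where $\rho_k$ equals $\beta$, $1$ and $1/\beta$ on the three successive groups of $m$ rounds. Multiplying these inequalities gives $|w_{3m}|\le|w_0|=1$. The output of $\mathsf{Shrink}$ is non-empty, so all the inequalities are equalities, and $u_k=w_{k-1}$ for all $k\ge1$. Both $w_m$ and $w_{2m}=u_{2m+1}$ lie in $\square^+\bot^*$. The columns chosen at rounds $m+1,\dots,2m$ therefore form a tiling.

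Conversely, take a tiling of height $h\le\beta^m$. Choose transducer paths with $u_k=w_{k-1}$ as follows. Let $w_k=\square^{\beta^k}$ for $k<m$ and $w_m=\square^h\bot^{\beta^m-h}$. Then follow the columns of the tiling, and finally shrink $m$ times.

To schedule these paths, first move all $N$ processes to their rounds and run the worker of round $0$. For $k=1,\dots,3m$ in turn, insert the steps of worker $k$ into the execution. Each of its reads goes right after the matching write at round $k-1$, preceded by any writes that its path requires before that read. Its remaining writes go at the end. The inserted steps modify only the register of round $k$, which no step already present reads. The result is a witness. ∎

By Remark 5, these are bounded instances, with the interval $[0,N]$ for $q_0$ in $I$. This completes the proof of Theorem 7(2).

### 4.3 Undecidability of the General Case

One cap under one $\mathsf G$ suffices for Theorem 7(3).

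**Proposition 18.** *For uninitialized protocols with $v=\dim=1$, reachability of*
$$\mathsf G\Big(\#q_f\le1\ \wedge\bigwedge_{q\ne q_f}\#q\le0\Big)$$
*is undecidable.*

*Proof.* We reduce from tiling with arbitrary width. The idea is that a process which creates a letter must later remove one. Let $\mathsf{Drop}$ be the transducer for $?\square\,(?\square\;!\square)^*$. The protocol has one initial state $q_0$ and the paths
$$q_0\xrightarrow{\mathsf{Inc}}p_1\xrightarrow{\mathsf{Inc}}p_2,\qquad\quad q_0\xrightarrow{\mathsf{write}(\square);\ \mathsf{write}(\mathsf{sep});\ \mathsf{Inc};\ \mathsf{Inc}}p_3,$$
with $\mathsf{Inc}$ loops on $p_2$ and $p_3$. We plug $\mathsf{First}$, $\mathsf{Col}$ and $\mathsf{Drop}$ from $p_1$, $p_2$ and $p_3$, respectively, to $q_f$. Processes that take the second path are called *tokens*.

Consider a witness with $h$ tokens. Every process is a worker at some round $k\ge1$, and each round has at most one worker. At rounds $k\ge1$ only workers write, and all inputs are non-empty. Hence the workers occupy an interval $[1,K]$. The worker at round $1$ runs $\mathsf{First}$, and exactly $h$ workers run $\mathsf{Drop}$.

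Let $u_k$ and $w_k$ be the input and output at round $k$. The letters written at round $0$ form the word $w_0=\square^h$. We have
$$h-|w_K|=\sum_{k=1}^K\big(|w_{k-1}|-|u_k|\big)+\sum_{k=1}^K\big(|u_k|-|w_k|\big).$$
The second sum equals $h$, and by Lemma 16 the terms of the first are non-negative. They are therefore all zero, so $u_k=w_{k-1}$ for all $k$.

Since $u_1$ is non-empty, $h\ge1$. Let $m+1\ge2$ be the first round that runs $\mathsf{Drop}$. Then $u_1=\square^h$ and $w_m=u_{m+1}=\square^h$. The columns chosen at rounds $1,\dots,m$ form a tiling.

Conversely, take a tiling of width $m$ and height $h$. Place one worker per column on rounds $1,\dots,m$, and keep $h$ tokens on $q_0$. A process *hands* a letter $a$ to the next round in four steps: it writes $a$, the receiver reads $a$, it writes $\mathsf{sep}$, and the receiver reads $\mathsf{sep}$. For $j=1,\dots,h$, do the following.

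1. Token $j$ hands $\square$ to round $1$, then moves to $(p_3,m+j)$.
2. For $k=1,\dots,m+j-1$ in this order, the worker at round $k$ hands its next output letter to round $k+1$.

In iteration $j$, the column workers process row $j$. Each token $i<j$ receives and forwards one $\square$, and token $j$ receives its first $\square$. In total, token $i$ performs $?\square\,(?\square\;!\square)^{h-i}$. All processes thus complete accepting paths and end in $q_f$, on distinct rounds. ∎

### 4.4 The Restriction to Visibility Range Zero

If $v=0$, sort the steps of an execution by round, keeping their order within each round. This preserves the order of the steps of each process and the order of the accesses to each register. It therefore yields a *sorted* execution with the same endpoints.

**Proposition 19.** *For $v=0$, bounded CRP is in PSPACE even when upper bounds are in binary.*

*Proof.* The abstract witness in the proof of Proposition 9 is the projection of an arbitrary concrete witness, so it can be taken sorted. We guess it step by step. While round $k$ is being played, we store only the slices of rounds $k$ and $k+1$, with leader counts in binary. When round $k$ is over, we feed its slice to the checker. We may then accept if the checker accepts and the slice of round $k+1$ is blank. ∎

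Without boundedness, an arbitrarily large multiset of counted processes may pass from one round to the next. Cloning can enlarge this multiset, which gives a well-quasi-order argument for decidability. Read from the last round to the first, the multisets behave like lossy counters, which gives hardness. Ackermann-completeness refers to the class $\mathbf F_\omega$ of [16].

**Proposition 20.** *For $v=0$, CRP is Ackermann-complete. Hardness holds for uninitialized protocols with $\dim=1$ and constraints with a single cap, of constant $1$.*

Propositions 6, 19 and 20 give Theorem 7(4).

| | $v=0$ | $v=1$, or $v$ in unary |
|---|---|---|
| PRP | PSPACE-complete [5, 21] | PSPACE-complete [5, 21] |
| Bounded CRP, unary upper bounds | PSPACE-complete (Prop. 6, 14) | PSPACE-complete (Prop. 6, 14) |
| Bounded CRP, binary upper bounds | PSPACE-complete (Prop. 6, 19) | EXPSPACE-complete (Prop. 14, 17) |
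| CRP | Ackermann-complete (Prop. 20) | undecidable (Prop. 18) |

**Figure 1.** The complexity of counting in round-based register protocols.

# Technical appendix

## A Round-based Register Protocols

### A.1 Proof of Lemma 8

For (a), project a step of a crowd process to a deserting step exactly when no other crowd process is on its source.

For (b), start with the leaders of $\sigma$ and one crowd process on each crowd location. Follow the abstract execution as follows.

- Copy each leader step.
- For a deserting step from $x$, let all crowd processes on $x$ take the transition one after another.
- For a non-deserting step from $x$, clone a crowd process on $x$ in the execution built so far, and let the clone take the transition.

Cloning a crowd process changes neither the projection of the first configuration nor that of the current one. The resulting execution therefore has the required projections. Finally, clone every crowd process $M$ times. ∎

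### A.2 Proof of Proposition 9

Given an abstract witness, apply Lemma 8(b) with $M$ larger than all constants of the instance. At both ends of the execution, finite counts are realized exactly and each count $\omega$ becomes at least $M$. All atoms and cubes keep their truth values, so we obtain a witness.

Conversely, take a witness and let $\mu$ be its final multiset. For a set $L$ of locations, an *$L$-inflation* is a map $\mu'\ge\mu$ with values in $\mathbb N\cup\{\omega\}$ that has the same support as $\mu$ and agrees with $\mu$ on $L$. Register values stay fixed.

We claim that if a subformula $\psi$ of $\varphi$ holds at round $k$, then there is a set $L$ such that:

- $\sum_{x\in L}\mu(x)$ is at most the sum of the constants of the caps of $\psi$;
- $\psi$ holds at $k$ in every $L$-inflation.

Atoms other than caps stay true under any inflation, and all connectives are monotone. So a formula without caps stays true at every round where it held, and $L=\emptyset$ works for it. We treat the other formulas by induction.

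For a cap $\#q\le c$, take $L=\{(q,k)\}$. For a conjunction, take the union of the two sets. For a disjunction, use a true disjunct. For $\mathsf X$ and $@$, use the argument at round $k+1$ and at round $0$, respectively. For $\mathsf U$, the left argument has no cap and the right one is needed at a single round, so we use the set for that round. For $\mathsf R$, the right argument has no cap and the left one is needed at no more than one round. This proves the claim.

Let $L$ be the set for $\varphi$ at round $0$. Choose as leaders the processes that end in $L$, that start in a state with a finite upper bound in $I$, or that end in a state with a finite upper bound in $T$. There are at most $\ell$ of them. Project the witness by Lemma 8(a).

The final counts form an $L$-inflation, so $\varphi$ holds. In each cube, the total of a state with a finite upper bound is unchanged, and the other totals can only grow. So $I$ and $T$ hold too. ∎

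### A.3 Proof of Lemma 10

To check $T$, keep the running total of each state, truncated at $M$.

To check $\varphi$ on $s_0\cdots s_K$, guess sets $\Theta_0,\dots,\Theta_{K+1}$ of subformulas with $\varphi\in\Theta_0$, remembering only $\Theta_0$ and the current set. In each $\Theta_k$, atoms must agree with the slice of round $k$, which is blank for $k=K+1$. Boolean connectives must be respected, and $@\psi\in\Theta_k$ must hold exactly when $\psi\in\Theta_0$. For $k\le K$ we also require:

- $\mathsf X\psi\in\Theta_k$ iff $\psi\in\Theta_{k+1}$;
- $\psi\,\mathsf U\,\chi\in\Theta_k$ iff $\chi\in\Theta_k$, or both $\psi\in\Theta_k$ and $\psi\,\mathsf U\,\chi\in\Theta_{k+1}$;
- $\psi\,\mathsf R\,\chi\in\Theta_k$ iff $\chi\in\Theta_k$, and either $\psi\in\Theta_k$ or $\psi\,\mathsf R\,\chi\in\Theta_{k+1}$.

All rounds after $K$ satisfy the same formulas. In $\Theta_{K+1}$ we therefore require that $\mathsf X\psi$ agree with $\psi$, and that $\psi\,\mathsf U\,\chi$ and $\psi\,\mathsf R\,\chi$ agree with $\chi$.

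By induction on subformulas, and downward induction on $k$ for each of them, the only sequence obeying these rules is the one in which $\Theta_k$ is the set of subformulas true at round $k$. ∎

## B The Polynomial-Space Algorithm

### B.1 Proof of Lemma 11

As in [21], we avoid deserting a location that is populated again later. Let $S_0,\dots,S_n$ be the successive crowd sets, and put
$$S_i'=\Big(\bigcup_{j\le i}S_j\Big)\cap\Big(\bigcup_{j\ge i}S_j\Big).$$
Then $S'_0=S_0$, $S'_n=S_n$ and $S_i\subseteq S'_i$. Moreover,
$$S'_{i+1}\setminus S'_i\subseteq S_{i+1}\setminus S_i\qquad\text{and}\qquad S'_i\setminus S'_{i+1}\subseteq S_i\setminus S_{i+1}.$$
So a leader step has $S'_{i+1}=S'_i$. For a crowd step from $x$ to $y$, we have $x\in S'_i$, and $S'_{i+1}$ is either $S'_i\cup\{y\}$ or $(S'_i\setminus\{x\})\cup\{y\}$. Replacing each $S_i$ by $S'_i$ thus gives an execution with the same endpoints.

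In this execution, each location enters the crowd set at most once and leaves it at most once. A step at round $k$ can only remove a location of round $k$, and can only add a location of round $k$ or $k+1$. Hence at most $3|Q|$ crowd steps at round $k$ are critical. Each leader increments at most once at round $k$.

Finally, quiet reads and quiet increments of the crowd have no effect, and we delete them. ∎

### B.2 Proof of Proposition 15

*Upper bound.* The truth of the sentence $\psi$ depends only on the support and the register values. By Lemma 8, we may work with abstract executions without leaders. Guess the initial abstract configuration $\sigma$.

Let $m$ be the largest constant in $\psi$. The *type* of a round $k$ is the sequence of slices at rounds $k,\dots,k+m$. There are exponentially many types. Since no atom compares variables, the truth of $\psi$ depends only on the type of round $0$ and on the set of types that occur.

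Take a shortest word $s_0\cdots s_K$ accepted by $\mathcal A_\sigma$ whose configuration satisfies $\psi$, and fix an accepting run. Mark the first round of each type; in particular, round $0$ is marked. Suppose that rounds $i<j\le K$ have the same type, that the run is in the same state before $s_i$ and before $s_j$, and that $[i,j-1]$ contains no marked round.

Deleting $s_i\cdots s_{j-1}$ gives an accepted word. Every remaining round keeps its type, because the $m+1$ slices starting at $i$ equal those starting at $j$. No type disappears, because no marked round was deleted. So $\psi$ still holds, which contradicts minimality.

There are exponentially many marks and exponentially many pairs of a state and a type, so $K$ is at most exponential. Guess the word and the run. Check the transitions, and evaluate $\psi$ with variables ranging over $[0,K+1]$. This takes exponential time.

*Lower bound.* Satisfiability of first-order sentences over unary predicates $P_1,\dots,P_n$, without equality, is NEXPTIME-complete, and satisfiable sentences have finite models [13, 6].

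Take an initial state $q_0$ with an $\mathsf{Inc}$ loop and transitions $(q_0,\mathsf{write}(a),p_i)$ for $1\le i\le n$. Every finite non-empty set of locations is the support of a reachable configuration. Given a sentence, replace $P_i(x)$ by "$(p_i,x)$ populated", relativize the quantifiers to the rounds where $q_0$ is populated, and require that such a round exists. The result is reachable if and only if the sentence has a finite model. ∎

## C Visibility Range Zero

### C.1 Proof of Proposition 20: Upper Bound

Here the leaders are the processes that start in a state with a finite upper bound in $I$. The other processes are *free*. Cloning a free process preserves $I$.

A *snapshot* describes a sorted execution while some round $k$ is being played. We call round $k$ level $0$ and round $k+1$ level $1$. The snapshot consists of a vector $x\in\mathbb N^{Q\times\{0,1\}}$ counting the free processes on the two levels, and of a *control*. The control records the leaders on the two levels, the registers of level $0$ and the state of the checker. There are exponentially many controls. Snapshots evolve by three kinds of moves.

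1. A leader on level $0$ takes a step.
2. A free process on level $0$ takes a step, and may leave a clone on its source.
3. The round is closed. For each $q$, choose $n_q=0$ if $x(q,0)=0$, and $n_q\in[\min(x(q,0),M),M]$ otherwise. The checker reads the slice of level $0$, with $n_q$ free processes on each state $q$. Then level $1$ becomes level $0$, the new level $1$ is empty, and the registers are reset to $d_0$.

*Initial* snapshots come from initial configurations that satisfy $I$ and have at most $M$ processes per state, with the checker in an initial state. A snapshot is *accepting* if it contains no process and the checker is in an accepting state.

A path from an initial snapshot to an accepting one yields a witness. Indeed, Lemma 2 supplies the clones in move 2, and the missing processes in move 3 when $n_q>x(q,0)$. These clones are on the current round, so the final slices of earlier rounds are unchanged. If $n_q<x(q,0)$, then $n_q=M$, and the checker cannot tell the two values apart.

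Write $s\preceq t$ if the snapshots $s$ and $t$ have the same control, $x_s\le x_t$, and $x_s$ and $x_t$ have the same support. We claim that

$$s\preceq t\text{ and }t\to t'\quad\text{imply}\quad s\to s'\text{ for some }s'\preceq t'.\tag{$*$}$$

Moves 1 and 3 are copied, with the same numbers $n_q$. In move 2, $s$ takes the same transition. It leaves a clone if $t$ does, or if the source holds one free process in $s$ and several in $t$. In the remaining case no clone is left, and the source holds either exactly one free process in both snapshots or several in both. In each case the order and the equality of supports are preserved.

A sorted witness gives a path to an accepting snapshot from some snapshot $t_0$. Truncating the counts of $t_0$ at $M$ gives an initial snapshot $s_0\preceq t_0$. A snapshot below an accepting one is accepting, so by $(*)$ there is an accepting path from $s_0$. Thus the instance is positive if and only if some initial snapshot has an accepting path.

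In a shortest such path $s_0,s_1,\dots$, there are no $i<j$ with $s_i\preceq s_j$, since $(*)$ would give a shorter path. The entries of the $i$-th vector are at most $M+i$. Number the pairs of a control and a support from $1$ to $C$, and encode pair $j$ by two extra coordinates $(j,C-j)$. We obtain a sequence in $\mathbb N^{2|Q|+2}$ in which no vector is below or equal to a later one.

By the length function theorem for Dickson's Lemma ([10]; see [16, Section 3.2]), such a sequence in $\mathbb N^d$ whose $i$-th vector has entries at most $n+i$ has length at most $F_\omega(p(d+n))$, for a fixed primitive-recursive function $p$. Here $n=\max(M,C)$ is at most exponential. Guessing a path within this bound places the problem in $\mathbf F_\omega$. ∎

### C.2 Proof of Proposition 20: Lower Bound

A *reset machine* has a finite control and counters over $\mathbb N$. Each instruction changes the control state and increments, decrements or resets one counter. A decrement is blocked at zero. Deciding whether a control state $r_f$ is reachable from a control state $r_0\neq r_f$ with all counters zero is Ackermann-hard [17].

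Let $D$ consist of $d_0$, a symbol $\mathsf{ack}$ and the instructions. The protocol has one initial state $q_0$, with an $\mathsf{Inc}$ loop. For each instruction $t$ and counter $i$ it has the following paths, where all reads are from the current round:

- $q_0\xrightarrow{\mathsf{write}(t)}m_t$;
- $c_i\xrightarrow{\mathsf{read}(t);\ \mathsf{Inc}}c_i$, unless $t$ resets $i$;
- $c_i\xrightarrow{\mathsf{read}(t)}\mathsf{out}$, if $t$ increments $i$;
- $q_0\xrightarrow{\mathsf{read}(t);\ \mathsf{write}(\mathsf{ack});\ \mathsf{Inc}}c_i$, if $t$ decrements $i$.

The constraint imposes three conditions.

- On every round, only $\mathsf{out}$ and at most one state $m_t$ may be populated, and $\#\mathsf{out}\le1$.
- On a round where $m_t$ is populated for a decrement $t$, the register holds $\mathsf{ack}$.
- The rounds with a populated state $m_t$ form an interval $[0,K]$. If $t_k$ is the instruction of round $k$, then $t_K,\dots,t_0$ is a path from $r_0$ to $r_f$ in the control graph.

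These conditions concern only round $0$ and pairs of consecutive rounds. They can be written in polynomial size with $\mathsf G$, $\mathsf X$ and one cap.

Consider a witness. The only instruction ever written at a round $k\le K$ is $t_k$, and none is written at a later round. Let $x_k(i)$ be the number of processes that visit $(c_i,k)$. Each of them must go on to $(c_i,k+1)$ or to $(\mathsf{out},k)$. Hence $x_{K+1}=0$, and for $k\le K$:

- $x_k(i)\le x_{k+1}(i)+1$ if $t_k$ increments $i$, because of the cap;
- $x_k(i)\le x_{k+1}(i)-1$ if $t_k$ decrements $i$, because a process that wrote $\mathsf{ack}$ joins $(c_i,k+1)$;
- $x_k(i)=0$ if $t_k$ resets $i$;
- $x_k(i)\le x_{k+1}(i)$ otherwise.

Run the machine along $t_K,\dots,t_0$ from the valuation $y_{K+1}=0$, and let $y_k$ be the valuation after $t_k$. By downward induction, each instruction is enabled and $y_k\ge x_k$. In particular, a decrement of $i$ is enabled because $y_{k+1}(i)\ge x_{k+1}(i)\ge1$. So $r_f$ is reachable.

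Conversely, take a run $t_K,\dots,t_0$ that reaches $r_f$, with valuations $y_{K+1}=0,y_K,\dots,y_0$. We play rounds $0,\dots,K$ in order, and bring exactly the processes we need through the loop on $q_0$. Round $k$ proceeds as follows.

1. One process writes $t_k$.
2. If $t_k$ increments $i$ and $(c_i,k)$ is populated, one process moves from there to $\mathsf{out}$.
3. All other processes on the states $c_j$ move to round $k+1$.
4. If $t_k$ decrements $i$, one more process reads $t_k$, writes $\mathsf{ack}$ and joins $(c_i,k+1)$.

Define $x_k$ as above. We have $x_0=0\le y_0$, and we show that $x_k\le y_k$ implies $x_{k+1}\le y_{k+1}$. Counters that $t_k$ does not touch keep their values in both vectors.

- For an increment of $i$, $x_{k+1}(i)=\max(x_k(i)-1,0)\le y_k(i)-1=y_{k+1}(i)$.
- For a decrement of $i$, $x_{k+1}(i)=x_k(i)+1\le y_k(i)+1=y_{k+1}(i)$.
- For a reset of $i$, $x_k(i)\le y_k(i)=0$. So no process is blocked in item 3, and $x_{k+1}(i)=0$.

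Thus $x_{K+1}=0$, and the final configuration satisfies the constraint. ∎
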